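\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\leak}{leak}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Subspace Stability in PCA without an Eigengap:\\
Optimal Perturbation Bounds and Reproducibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether Principal Component Analysis (PCA) can be made stable when no gap separates the $k$th and $(k+1)$th eigenvalues. The usual principal subspace is discontinuous there, and the gap-free bound obtained by adding noise grows polynomially with the dimension. We show that neither a gap nor a dimension factor is needed. For any tolerance $\delta>0$, we give a randomized algorithm that returns a $k$-dimensional subspace and misplaces only eigenvectors whose eigenvalues lie within $\delta$ of the cutoff. When it is run with the same seed on any two symmetric matrices $A$ and $B$, the two projectors are at expected Frobenius distance at most $C\|A-B\|_\F/\delta$, for an absolute constant $C$. This is the Davis--Kahan bound with the eigengap replaced by the tolerance. We prove that the rate is optimal and that no such bound holds for the second moment. As a consequence, we determine the minimax rate at which PCA can be reproduced from an independent sample. For operator norm perturbations and pairwise couplings, we show that the optimal constant has order $(\log p)/\delta$ in dimension $p$.
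\end{abstract}

\section{INTRODUCTION}

The theorem of \citet{dk} is the standard tool for showing that a principal component (PC) subspace survives a change in the data. Let $P_k(A)$ be the projector onto the leading $k$ eigenvectors of a symmetric $p\times p$ matrix $A$, and let $\gamma(A)=\lambda_k(A)-\lambda_{k+1}(A)$ be the eigengap. In the form given by \citet[Theorem~2]{yws}, the theorem states that if $\gamma(A)>0$, then for every symmetric $B$ and every choice of $P_k(B)$,
\begin{equation}\label{eq:dk}
\|P_k(A)-P_k(B)\|_\F\le \frac{2\sqrt2\,\|A-B\|_\F}{\gamma(A)}.
\end{equation}
Guarantees for spectral methods typically inherit this dependence on the separation of eigenvalues. An example is the sensitivity bound for spectral clustering of \citet{py}.

When the spectrum decays slowly, \eqref{eq:dk} says little, and the subspace really is unstable. The leading eigenvector of $\diag(1+\theta,1-\theta)$ turns by a right angle as $\theta$ crosses zero. Yet in this situation many subspaces explain almost the same variance, and one may hope to choose among them in a stable way. Stability of this kind underlies generalization bounds \citep{be}, reproducible learning and optimization \citep{ilps,ahn}, and Lipschitz continuous algorithms \citep{ky}. For choosing the largest of $p$ numbers, stable rules were developed by \citet{emmz} and \citet{sbw}. PCA has the additional difficulty that the candidates, namely the eigenvectors, themselves rotate arbitrarily fast.

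Several gap-free tools exist, but each stops short of a stable subspace. The gap-free Wedin theorem \citep{al} shows that eigenvectors with well-separated eigenvalues stay nearly orthogonal, and leaves those near the cutoff uncontrolled. A strongly convex penalty on the convex hull of the projectors, the relaxation used by \citet{vclr}, gives a Lipschitz solution that is not a projector. The rounding of \citet{wk} turns such a solution into a projector, but does so in the unstable eigenbasis. \citet{wz} bound the total movement of a near-optimal subspace along a stream of rows, which does not imply that nearby matrices receive nearby subspaces. Finally, one can add symmetric Gaussian noise of operator norm $\delta$, as in private PCA \citep{dttz}. The output law then changes by $O(\sqrt p\,\|A-B\|_\F/\delta)$ in total variation, which gives a Lipschitz constant $O(\sqrt{kp}/\delta)$ for the projector. To our knowledge, it has remained open whether the dimension-free form of \eqref{eq:dk} can be kept without a gap.

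We answer this question affirmatively and determine the optimal rates.

\textbf{Perturbation Bound without a Gap.}
We construct an algorithm, seeded PCA, whose output is an exact PC subspace of a matrix within operator distance $\delta$ of the input (Theorem~\ref{thm:accuracy}). In expectation, it satisfies \eqref{eq:dk} with $\gamma(A)$ replaced by $\max\{\gamma(A),\delta\}$ and with an absolute constant (Theorem~\ref{thm:main}). A single seed serves all inputs, so neither run needs to know the other.

\textbf{Optimality.}
If a loss $\Delta$ in explained variance is allowed, the best Lipschitz constant has order $\min\{k,p-k\}/\Delta$. Moreover, no algorithm with the accuracy of seeded PCA is Lipschitz in mean square under a shared seed. In particular, randomness is necessary (Theorem~\ref{thm:lower}).

\textbf{Robustness and Reproducibility.}
We obtain a contamination bound that stays finite at zero eigengap (Corollary~\ref{cor:contamination}). For data in a ball of radius $r$, we show that the smallest possible distance between the subspaces found from two independent samples of size $n$ has order $kr^2/(\Delta\sqrt n)$ (Theorem~\ref{thm:repro}).

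\textbf{Other Norms and Individual Components.}
When the two runs may be coupled in a way that depends on both inputs, a constant $O(\log p/\delta)$ holds for all ranks and all unitarily invariant norms at once. In Frobenius norm it also holds for the whole ordered basis. The logarithm is necessary in operator norm (Theorem~\ref{thm:operator}).

\section{SEEDED PCA}\label{sec:method}

Fix $1\le k<p$ and $\delta>0$, and put $\bar k=\min\{k,p-k\}$. Eigenvalues are listed in decreasing order, a prime denotes transposition, and $\|\cdot\|$ and $\|\cdot\|_*$ are the operator and nuclear norms. We write $\clip(x)=\min\{1,\max\{0,x\}\}$ and apply scalar functions to symmetric matrices through their eigenvalues. The letters $C$ and $c$ denote positive absolute constants.

The first step replaces $P_k(A)$ by a fractional solution $Y(A)$. If $\gamma(A)\ge\delta$, set $Y(A)=P_k(A)$. Otherwise, with $\lambda_j=\lambda_j(A)$, define
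\[
a_A(t)=\Big\{\sum_{j>k}(\lambda_j-t)_+^2\Big\}^{1/2},\qquad
b_A(t)=\Big\{\sum_{i\le k}(t+\delta-\lambda_i)_+^2\Big\}^{1/2}.
\]
On the interval $(\lambda_k-\delta,\lambda_{k+1})$, the ratio $a_A/b_A$ decreases strictly from $\infty$ to $0$. Let $t_s$ be the point where it equals $s$, and set
\begin{equation}\label{eq:Y}
Y(A)=\int_1^2\clip\Big(\frac{A-t_sI}{\delta}\Big)\,ds .
\end{equation}
Thus we clip the spectrum to a window of width $\delta$. The window is placed so that the weight given to trailing eigenvectors is comparable to the weight taken from leading ones. Averaging over $s$ smooths the dependence of the window on $A$.

The second step rounds $Y$ to a projector. Call a symmetric matrix $Y$ \emph{admissible} if its eigenvalues $y_j$ lie in $[0,1]$, with $y_k>0$ and $y_{k+1}<1$. Put
\[
a(Y)=\Big\{\sum_{j>k}y_j^2\Big\}^{1/2},\qquad b(Y)=\Big\{\sum_{i\le k}(1-y_i)^2\Big\}^{1/2}.
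\]
For a standard Gaussian $p\times k$ matrix $G$, let $P(Y,G)$ be the projector onto
\[
\Vc(Y,G)=\{Yz:\ (I-Y)z\in\col(G)\}.
\]
If $I-Y$ is invertible, this is the column space of $Y(I-Y)^{-1}G$. Define
\[
N(Y,G)=\det\begin{pmatrix}(I-Y)^2&YG\\-G'Y&0\end{pmatrix},\qquad
D(Y,G)=\frac{N(Y,G)}{\E N(Y,G)} .
\]
By \eqref{eq:cb} below, the denominator is $k!$ times the coefficient of $z^k$ in $\det\{(I-Y)^2+zY^2\}$. With $w(Y)=\clip(10-a(Y))$ and $\Lambda=(k+1)^2$, the acceptance weight is
\[
f(Y,G)=\min\{\Lambda,\ 1-w(Y)+w(Y)D(Y,G)\}.
\]
The \emph{seed} is a sequence $\omega=(G_1,\xi_1,G_2,\xi_2,\dots)$ of independent variables, where each $G_l$ is a copy of $G$ and each $\xi_l$ is uniform on $[0,\Lambda]$. Let $R(Y,\omega)=P(Y,G_l)$ for the first $l$ with $\xi_l\le f(Y,G_l)$. Seeded PCA returns
\[
P_\delta(A,\omega)=R(Y(A),\omega).
\]

The rounding combines three known devices. The span of a transformed Gaussian matrix has the matrix angular central Gaussian law \citep{chikuse}, which is also the basis of randomized subspace iteration \citep{hmt} and of the sketch of \citet{cdst}. Weighting by a Gram determinant is the idea of volume-rescaled sampling \citep{dwh}. Rejection sampling from a common sequence of proposals is correlated sampling \citep{kt,holenstein}. Their roles here are as follows. When $a(Y)$ is large, a fixed Gaussian matrix is already stable. When $a(Y)$ is small, the determinant suppresses nearly singular proposals, and an occasional change of proposal costs little.

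\section{ACCURACY OF SEEDED PCA}\label{sec:accuracy}

Let $\Pi_+$ project onto the eigenvectors of $A$ with eigenvalue at least $\lambda_{k+1}+\delta$. Let $\Pi_-$ project onto those with eigenvalue at most $\lambda_k-\delta$. For a rank-$k$ projector $P$, define
\[
\leak(P;A)=\|(I-P)\Pi_+\|_\F^2+\|P\Pi_-\|_\F^2,\qquad
\loss(P;A)=\sum_{j\le k}\lambda_j-\tr(PA).
\]

\begin{defn}
A rank-$k$ projector $P$ is \emph{$\delta$-principal} for $A$ if $\leak(P;A)=0$.
\end{defn}

Such a projector keeps every clearly leading eigenvector and discards every clearly trailing one. It is unconstrained only near the cutoff.

\begin{thm}\label{thm:accuracy}
For every symmetric $A$, with probability one $P_\delta(A,\omega)$ is $\delta$-principal for $A$. The expected number of proposals is at most $2(k+1)^2$. Moreover, every $\delta$-principal projector $P$ has the following properties.
\begin{enumerate}[label=(\roman*),nosep]
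\item If $\gamma(A)\ge\delta$, then $P=P_k(A)$.
\item $P$ projects onto $k$ leading eigenvectors of some symmetric $A^\circ$ with $\|A^\circ-A\|\le\delta$.
\item $\loss(P;A)\le2\bar k\delta$.
\end{enumerate}
\end{thm}

The algorithm uses one eigendecomposition, $p$ one-dimensional integrals, and an expected $O(k^2p^3)$ further arithmetic operations. We work in exact real arithmetic throughout.

\section{STABILITY OF SEEDED PCA}\label{sec:stability}

\subsection{Subspace Perturbation Bound}

The following theorem is our main result.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for all $1\le k<p$, all $\delta>0$, and all symmetric $A,B\in\Rb^{p\times p}$,
\begin{equation}\label{eq:main}
\E_\omega\|P_\delta(A,\omega)-P_\delta(B,\omega)\|_\F\le\frac{C\,\|A-B\|_\F}{\max\{\delta,\gamma(A)\}} .
\end{equation}
\end{thm}

There is no condition on the size or rank of $A-B$, or on the number of eigenvalues near the cutoff. The inputs must be chosen without knowledge of the seed. For any such sequence $A_1,A_2,\dots$, the expected total movement of the output is at most $(C/\delta)\sum_t\|A_{t+1}-A_t\|_\F$, although each output depends only on the current matrix and the seed.

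\subsection{Lower Bounds}

We next show that neither the rate nor the moment in \eqref{eq:main} can be improved to its natural stronger form.

\begin{thm}\label{thm:lower}
Let $Q(A,\omega)$ be any seeded algorithm that returns rank-$k$ projectors. Let $L$ be the smallest number such that $\E\|Q(A,\omega)-Q(B,\omega)\|_\F\le L\|A-B\|_\F$ for all $A$ and $B$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\E\loss(Q(A,\omega);A)\le\Delta$ for all $A$, where $\Delta>0$, then $L\ge\bar k/(32\Delta)$.
\item If $Q(A,\omega)$ is almost surely $\delta$-principal for each $A$, then $L\ge1/\delta$.
\item Under the assumption of (ii),
\[
\sup_{A\ne B}\frac{\E\|Q(A,\omega)-Q(B,\omega)\|_\F^2}{\|A-B\|_\F^2}=\infty .
\]
\end{enumerate}
\end{thm}

With $\delta=\Delta/(2\bar k)$, Theorems~\ref{thm:accuracy} and~\ref{thm:main} match (i). The optimal Lipschitz constant at loss $\Delta$ is therefore $\Theta(\bar k/\Delta)$. Part (iii) also excludes every deterministic Lipschitz choice of $\delta$-principal projectors.

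\subsection{Contamination and Reproducibility}

For a data matrix $X\in\Rb^{n\times p}$, let $\wh\Sigma_r(X)$ be the second moment matrix of the winsorized rows $x_i\min\{1,r/\|x_i\|_2\}$. \citet{hkj} use the fact that replacing $\epsilon n$ rows changes this matrix by $O(r^2\epsilon)$. They conclude that the sine of the largest principal angle between the two PC subspaces is at most $2r^2\epsilon/\gamma(\wh\Sigma_r(X))$. We combine the same covariance bound with Theorem~\ref{thm:main}.

\begin{cor}\label{cor:contamination}
If two fixed data matrices $X$ and $\wt X$ differ in at most $\epsilon n$ rows, then
\[
\E\|P_\delta(\wh\Sigma_r(X),\omega)-P_\delta(\wh\Sigma_r(\wt X),\omega)\|_\F
\le\frac{Cr^2\epsilon}{\max\{\delta,\gamma(\wh\Sigma_r(X))\}} .
\]
\end{cor}

Now suppose that two analysts share a seed but draw independent samples $X$ and $\wt X$ of size $n$. Sharing the seed follows \citet{ilps}. Measuring the distance between the outputs follows \citet{ahn}, who treat convex optimization. Let $\mathcal P_r$ be the set of distributions on the centered ball of radius $r$ in $\Rb^p$, and write $\Sigma=\E xx'$. Define
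\[
\mathcal R_n(\Delta)=\inf_{\wh P}\ \sup_{\mathcal P_r}\ \E\|\wh P(X,\omega)-\wh P(\wt X,\omega)\|_\F .
\]
The infimum is over seeded estimators that return rank-$k$ projectors and satisfy $\E\loss(\wh P;\Sigma)\le\Delta$ throughout $\mathcal P_r$.

\begin{thm}\label{thm:repro}
Assume that $2k\le p$, $0<\Delta\le r^2/16$, and $n\ge8kr^4/\Delta^2$. Then
\[
c\,\frac{kr^2}{\Delta\sqrt n}\le\mathcal R_n(\Delta)\le C\,\frac{kr^2}{\Delta\sqrt n}.
\]
Seeded PCA of $X'X/n$ with $\delta=\Delta/(4k)$ attains the upper bound.
\end{thm}

The two subspaces thus agree at the rate $n^{-1/2}$, uniformly in the dimension. This holds even when the population PC subspace is not identifiable.

\subsection{Effect of the Norm}

We finally consider other norms, and allow the coupling of the two runs to depend on both inputs. This is Lipschitz continuity in Wasserstein distance. Here ordinary subspace iteration with an exponential filter suffices. For a standard Gaussian $p\times p$ matrix $G$, let $U(A,G)$ be the Gram--Schmidt orthonormalization of the columns of $e^{\beta A}G$. Let $Q_k(A,G)$ project onto its first $k$ columns.

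\begin{thm}\label{thm:operator}
\begin{enumerate}[label=(\roman*),nosep]
\item Let $\kappa\in(0,1)$ and $\beta=\delta^{-1}\log(p^2/\kappa)$. Then $\E\leak(Q_k(A,G);A)\le\kappa$ for all $A$ and $k$. For all $A$ and $B$, there is a coupling of standard Gaussian matrices $G$ and $\wt G$ under which, almost surely,
\[
\|U(A,G)-U(B,\wt G)\|_\F\le\beta\|A-B\|_\F,\qquad
\|Q_k(A,G)-Q_k(B,\wt G)\|_\circ\le\beta\|A-B\|_\circ
\]
for every $k$ and every unitarily invariant norm $\|\cdot\|_\circ$.
\item Suppose that a randomized rank-$k$ projector $Q(A)$ has expected leak at most $1/20$ for every $A$. Suppose also that for all $A$ and $B$, some coupling gives $\E\|Q(A)-Q(B)\|\le L\|A-B\|$. Then
\[
L\ge\frac{\lfloor\log_2(\max\{k,p-k\}+1)\rfloor}{16\,\delta}.
\]
\end{enumerate}
\end{thm}

Hence the optimal constant in operator norm is $\Theta(\log p/\delta)$ for every $k$, and the absence of $p$ from \eqref{eq:main} depends on the choice of norm. The contrast parallels the one between $\ell_2$ and $\ell_\infty$ perturbations of soft-max functions \citep{emmz}.

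\section{CONCLUSION}

An eigengap is needed for the PC subspace to be unique, but it is not needed for PCA to be stable. With a shared seed, a tolerance $\delta$ gives the same Frobenius perturbation bound as a gap of size $\delta$, up to an absolute constant. The resulting rates for explained variance and for reproducibility are optimal.

We have not optimized the constant or analyzed finite precision. Two questions remain. The first is the best operator norm constant when a single seed must serve all inputs. The second is whether the logarithm can be removed from the Frobenius bound for the whole basis in Theorem~\ref{thm:operator}.

\clearpage
\appendix
\section{SUPPLEMENTARY MATERIAL}

\subsection{Technical details in Section~\ref{sec:accuracy}}

\subsubsection{The fractional solution and its rounding}

We use the Hoffman--Wielandt inequality, $\|\lambda(A)-\lambda(B)\|_2\le\|A-B\|_\F$. We also use $\|h(A)-h(B)\|_\F\le\|A-B\|_\F$ for a $1$-Lipschitz function $h$. The latter follows from the identity $\|h(A)-h(B)\|_\F^2=\sum_{i,j}\{h(\lambda_i(A))-h(\lambda_j(B))\}^2(u_i'v_j)^2$, where $(u_i)$ and $(v_j)$ are the two eigenbases.

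\begin{lem}\label{lem:fractional}
The matrix $Y=Y(A)$ is admissible and satisfies $Y\Pi_+=\Pi_+$, $Y\Pi_-=0$, and $b(Y)\le a(Y)\le2b(Y)$. Moreover, $\|Y(A)-Y(B)\|_\F\le13\|A-B\|_\F/\delta$.
\end{lem}

\begin{proof}
By scaling, let $\delta=1$. The claims of the first sentence are immediate if $\gamma(A)\ge1$, so let $\gamma(A)<1$. Since $\lambda_k-1<t_s<\lambda_{k+1}$, admissibility and the identities for $\Pi_\pm$ follow from \eqref{eq:Y}. For the same reason, the vector $y(t)=(\clip(\lambda_j-t))_j$ satisfies
\[
\|y(t)_{>k}\|_2=a_A(t),\qquad\|(1-y(t))_{\le k}\|_2=b_A(t)\qquad(t_2\le t\le t_1).
\]
Put $m=a_A(t_1)=b_A(t_1)$. The eigenvalue vector $y$ of $Y$ lies between $y(t_1)$ and $y(t_2)$ in each coordinate. By monotonicity,
\begin{equation}\label{eq:balance}
b(Y)\le m\le a(Y)\le a_A(t_2)=2b_A(t_2)\le2b(Y).
\end{equation}
In particular, $a_A(t_2)\le2m$, and $b_A\ge m/2$ on $[t_2,t_1]$.

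We next show that the map $\lambda\mapsto y$ is $11$-Lipschitz on the convex cone of sorted vectors. Where the gap is below $1$, let
\[
F(t)=|\{s\in[1,2]:t_s\le t\}|=\clip\{2-a_A(t)/b_A(t)\},
\]
with $F(t)=0$ if $b_A(t)=0$. The functions $a_A$ and $b_A$ never vanish together, so $F$ is locally Lipschitz in $(\lambda,t)$. Since $\clip(x-t_s)=\int_{x-1}^x1\{t_s\le t\}\,dt$, we have $y_j=\int_{\lambda_j-1}^{\lambda_j}F(t)\,dt$.

Move $\lambda$ along a segment with velocity $\dot\lambda$. Then $\dot F=0$ outside $[t_2,t_1]$. Almost everywhere inside this interval,
\[
|\dot F|\le\frac{|\dot a_A|+2|\dot b_A|}{b_A}
\le\frac{\|\dot\lambda_{>k}\|_2+2\|\dot\lambda_{\le k}\|_2}{m/2}
\le\frac{2\sqrt5\,\|\dot\lambda\|_2}{m}.
\]
The length of $[\lambda_j-1,\lambda_j]\cap[t_2,t_1]$ is $d_j=y_j(t_2)-y_j(t_1)$. Use $d_j\le y_j(t_2)$ for $j>k$ and $d_j\le1-y_j(t_1)$ for $j\le k$. This gives $\|d\|_2^2\le a_A(t_2)^2+b_A(t_1)^2\le5m^2$. Therefore, almost everywhere on the segment,
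\[
|\dot y_j|\le|\dot\lambda_j|+\frac{2\sqrt5\,\|\dot\lambda\|_2}{m}\,d_j,
\qquad\text{and so}\qquad\|\dot y\|_2\le11\|\dot\lambda\|_2 .
\]
Where the gap is at least $1$, $y$ is the indicator of $\{1,\dots,k\}$. The map is continuous at gap $1$, because $a(Y),b(Y)\le\sqrt p\,(1-\gamma(A))$ for smaller gaps. The gap is affine along a segment, so the Lipschitz bound holds on the whole cone.

Finally, $Y(A)=h_A(A)$ for a $1$-Lipschitz scalar function $h_A$. It is given by \eqref{eq:Y} if $\gamma(A)<1$, and by $\clip(\cdot-\lambda_{k+1})$ otherwise. With $\lambda=\lambda(A)$ and $\mu=\lambda(B)$,
\[
\|Y(A)-Y(B)\|_\F\le\|h_A(A)-h_A(B)\|_\F+\|h_A(\mu)-h_A(\lambda)\|_2+\|h_A(\lambda)-h_B(\mu)\|_2 .
\]
The right side is at most $(1+1+11)\|A-B\|_\F$.
\end{proof}

\begin{lem}\label{lem:rounding}
Let $Y$ be admissible. For almost every $G$, the space $\Vc(Y,G)$ has dimension $k$, satisfies $\ker(I-Y)\subseteq\Vc(Y,G)\subseteq\col(Y)$, and both $P(\cdot,G)$ and $f(\cdot,G)$ are continuous at $Y$. Moreover, $\E f(Y,G)\ge1/2$.
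\end{lem}

\begin{proof}
The inclusions follow from the definition. The matrix $I-Y$ has rank at least $p-k$. Hence $[\,I-Y,\ -G\,]$ almost surely has rank $p$, and its kernel has dimension $k$. If $(z,v)$ is in this kernel and $Yz=0$, then $z=Gv\in\ker Y$. As $\dim\ker Y\le p-k$, this almost surely forces $(z,v)=0$. So $\Vc(Y,G)$ is an injective image of the kernel. Both rank conditions are open in $Y$, which gives the continuity of $P(\cdot,G)$.

By rotation invariance, take $Y$ diagonal. For $|S|=k$, let $G_S$ consist of the rows of $G$ in $S$, and put $c_S=\prod_{i\in S}y_i\prod_{i\notin S}(1-y_i)$. The Schur complement and Cauchy--Binet formulas give
\begin{equation}\label{eq:cb}
N(Y,G)=\sum_{|S|=k}c_S^2\det(G_S)^2,
\end{equation}
first when $I-Y$ is invertible and then, by continuity, for all $Y$. Each $\det(G_S)^2$ is distributed as a product of independent $\chi^2_1,\dots,\chi^2_k$ variables. It has mean $k!$ and second moment $k!(k+2)!/2$. Since $c_{\{1,\dots,k\}}>0$, we have $\E N>0$, and $f(\cdot,G)$ is continuous at $Y$.

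The variable $q=1-w+wD$ is a convex combination of $1$ and the variables $\det(G_S)^2/k!$. Thus $\E q=1$ and $\E q^2\le(k+1)(k+2)/2$. The inequality $\min\{q,\Lambda\}\ge q-q^2/(4\Lambda)$ now gives $\E f\ge1/2$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:accuracy}}

\begin{proof}
By Lemmas~\ref{lem:fractional} and~\ref{lem:rounding}, every proposal is almost surely $\delta$-principal, and each is accepted with probability at least $1/(2\Lambda)$.

If $\gamma(A)\ge\delta$, then $\Pi_+=P_k(A)$, and (i)--(iii) follow. Otherwise, obtain $A^\circ$ by replacing each eigenvalue of $A$ in $(\lambda_k-\delta,\lambda_{k+1}+\delta)$ with the midpoint of that interval. Then $\|A^\circ-A\|\le\delta$. The range of $P$ consists of $\col(\Pi_+)$ and part of the eigenspace of the midpoint, which proves (ii). Consequently,
\[
\loss(P;A)\le\tr\{(P_k(A)-P)(A-A^\circ)\}\le\delta\|P_k(A)-P\|_*\le2\bar k\delta .\qedhere
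\]
\end{proof}

\subsection{Technical details in Section~\ref{sec:stability}}

\subsubsection{Diagonal entries of the random projector}

Call $Y$ \emph{regular} if all its eigenvalues lie in $(0,1)$ and $1/3\le a(Y)/b(Y)\le3$. Throughout Lemmas~\ref{lem:weighted}--\ref{lem:local}, $Y$ is regular and, without loss of generality, $Y=\diag(y_1,\dots,y_p)$. We abbreviate $a=a(Y)$, $b=b(Y)$, $P=P(Y,G)$ and $D=D(Y,G)$. Put
\[
M=Y(I-Y)^{-1},\qquad\sigma_i=\frac{y_i^2}{(1-y_i)^2},\qquad
r_j=\frac{P_{jj}}{y_j^2},\qquad\ell_i=\frac{1-P_{ii}}{(1-y_i)^2}.
\]
Then $P$ projects onto $\col(MG)$, and $D$ is proportional to $\det(G'M^2G)$. We write $\E_D[\,\cdot\,]=\E[D\,\cdot\,]$ for the weighted law.

Let $e_m$ be the $m$th elementary symmetric polynomial. Let $\pi$ be the law on $k$-subsets given by $\pi(S)=\prod_{i\in S}\sigma_i/e_k(\sigma)$. Given $G$, draw $S$ with probability
\[
\det(P_{S,S})=\frac{\det(G_S)^2\prod_{i\in S}\sigma_i}{\det(G'M^2G)} .
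\]
This is the determinantal measure of the projector $P$, so $\Pr(T\subseteq S\mid G)=\det(P_{T,T})$ for every $T$ \citep{lyons}. Under the weighted law the denominator cancels, and $S$ has marginal law $\pi$. Hence, for $i\ne j$,
\begin{equation}\label{eq:dpp}
\E_DP_{jj}=\pi(j\in S),\qquad\E_D\{(1-P_{ii})P_{jj}+P_{ij}^2\}=\pi(i\notin S,\ j\in S).
\end{equation}

\begin{lem}\label{lem:weighted}
For $i\ne j$,
\[
\pi(j\in S)\le72y_j^2,\qquad\pi(i\notin S)\le72(1-y_i)^2,\qquad
\pi(i\notin S,\ j\in S)\le288(1-y_i)^2y_j^2 .
\]
In particular, $\E_Dr_j$, $\E_D\ell_i$ and $\E_D\ell_ir_j$ are at most $288$.
\end{lem}

\begin{proof}
For $\tau>0$, let $q_i=\tau\sigma_i/(1+\tau\sigma_i)$ and
\[
\phi(\tau)=\frac{\sum_{j>k}q_j}{\sum_{i\le k}(1-q_i)} .
\]
At $\tau=1$ we have $y_i^2\le q_i\le2y_i^2$ and $(1-y_i)^2\le1-q_i\le2(1-y_i)^2$. Regularity therefore gives $\phi(1)\in[1/18,18]$. Since $dq_i/d\log\tau=q_i(1-q_i)$,
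\[
\frac{d\log\phi}{d\log\tau}\ge(1-q_{k+1})+q_k\ge1 .
\]
So $\phi(\tau)=1$, that is, $\sum_iq_i=k$, for some $\tau\in[1/18,18]$.

If a sum of independent Bernoulli variables has an integer mean, then that integer is a mode \citep{darroch}. With success probabilities $q_i$, the probability of $m$ successes is proportional to $\tau^me_m(\sigma)$. Thus $e_{k-1}(\sigma)$ and $e_{k+1}(\sigma)$ are both at most $18e_k(\sigma)$, and
\[
\pi(j\in S)\le\frac{\sigma_je_{k-1}(\sigma)}{e_k(\sigma)}\le18\sigma_j,\qquad
\pi(i\notin S)\le\frac{e_{k+1}(\sigma)}{\sigma_ie_k(\sigma)}\le\frac{18}{\sigma_i}.
\]
These give the first bound when $y_j\le1/2$ and the second when $y_i\ge1/2$. In the remaining cases those bounds exceed $1$.

If $y_j>1/2$ or $y_i<1/2$, the third bound follows from the first two. Otherwise, exchanging $i$ and $j$ gives
\[
\pi(i\notin S,\ j\in S)=\frac{\sigma_j}{\sigma_i}\,\pi(i\in S,\ j\notin S)\le16(1-y_i)^2y_j^2 .
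\]
The last claim follows from \eqref{eq:dpp}.
\end{proof}

When $a$ is large, the same bounds hold without the weight.

\begin{lem}\label{lem:unweighted}
If $a\ge9$, then $\E r_j^2\le C$ and $\E\ell_i^2\le C$ for all $i$ and $j$. In particular, $\E r_j$, $\E\ell_i$ and $\E\ell_ir_j$ are at most $C$.
\end{lem}

\begin{proof}
The orthogonal complement of $\col(MG)$ is $M^{-1}\col(G)^\perp$, and $\col(G)^\perp$ is uniformly distributed. So $I-P$ has the law of the projector built from $(I-Y,\,p-k)$. This replacement exchanges $a$ with $b$ and $r$ with $\ell$. Since $a,b\ge3$, it suffices to bound $\E r_j^2$ using only $a\ge3$ and $b\le3a$.

If $y_j>1/2$, then $r_j\le4$. Let $y_j\le1/2$, and let $g_i\in\Rb^k$ be the rows of $G$. From $P_{jj}=\sigma_jg_j'(\sum_i\sigma_ig_ig_i')^{-1}g_j$ we get $r_j\le4s$, where
\[
s=g_j'\Big(\sum_{i\ne j}\sigma_ig_ig_i'\Big)^{-1}g_j
=\min\Big\{\sum_{i\ne j}\frac{z_i^2}{\sigma_i}:\ \sum_{i\ne j}z_ig_i=g_j\Big\}.
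\]
We construct a feasible $z$ in two stages. Put
\[
m=\min\{k,\lceil36a^2\rceil\},\qquad J=\{1,\dots,k-m\},\qquad K=\{k-m+1,\dots,p\}\setminus\{j\}.
\]
At most $4b^2\le36a^2$ indices $i\le k$ have $y_i\le1/2$. Hence $y_i>1/2$ on $J$, and $j\notin J$. Condition on $G_J$, and let $W\subseteq\Rb^k$ be the $m$-dimensional orthogonal complement of its rows.

\emph{First stage.} Choose $z_K$ to minimize $\sum_{i\in K}z_i^2/y_i^2$, subject to $g_j-\sum_{i\in K}z_ig_i\perp W$. Call the minimum $s_1$. Since $\sigma_i\ge y_i^2$ and $y_i\le1$, both $\sum_{i\in K}z_i^2/\sigma_i$ and $\|z_K\|_2^2$ are at most $s_1$. In an orthonormal basis of $W$,
\[
s_1=g'(\Gamma'Y_K^2\Gamma)^{-1}g,
\]
where $Y_K=\diag(y_i:i\in K)$, and $g\in\Rb^m$ and $\Gamma\in\Rb^{|K|\times m}$ are independent and standard Gaussian. By rotation invariance, $s_1$ has the law of $\chi_m^2/T$ with independent numerator and denominator. Here $T$ is the squared distance from the first column of $Y_K\Gamma$ to the span of the other $m-1$ columns.

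Given those columns, $T$ is a Gaussian quadratic form. Its matrix is positive semidefinite and differs from $Y_K^2$ by a matrix of rank at most $m-1$. By Weyl's inequalities, its eigenvalues dominate those of $Y_K^2$ with the largest $m-1$ removed. So $T$ stochastically dominates $\sum_{i>k,\,i\ne j}y_i^2\zeta_i^2$, where the $\zeta_i$ are independent standard normal variables. These weights lie in $[0,1]$ and have sum $\nu\ge a^2-1\ge8$. By concavity of the logarithm, for $u\ge0$,
\[
\E e^{-uT}\le\prod_{i>k,\,i\ne j}(1+2uy_i^2)^{-1/2}\le(1+2u)^{-\nu/2}.
\]
Therefore $\E T^{-2}=\int_0^\infty u\,\E e^{-uT}du\le1/\{(\nu-2)(\nu-4)\}$. As $m\le37a^2$,
\[
\E[s_1^2\mid G_J]\le\frac{m(m+2)}{(\nu-2)(\nu-4)}\le C .
\]
If $J$ is empty, then $s\le s_1$ and the proof is complete.

\emph{Second stage.} Otherwise $m\ge36a^2$. The vector $z_K$ depends only on $G_J$ and on the $W$-components of the other rows. Given these, the residual $g_j-\sum_{i\in K}z_ig_i$ is a centered isotropic Gaussian vector in $W^\perp$ with variance $1+\|z_K\|_2^2$. Write it as $G_J'z_J$. Then $z_J=(1+\|z_K\|_2^2)^{1/2}v$, where $v$ has conditional law $N(0,(G_JG_J')^{-1})$. Thus
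\[
s\le s_1+(1+s_1)s_2,\qquad s_2=\sum_{i\in J}\frac{v_i^2}{\sigma_i},
\]
and $s_1$ and $s_2$ are independent given $G_J$. Each diagonal entry of $(G_JG_J')^{-1}$ has the law of $1/\chi^2_{m+1}$, so $\E v_i^4=3/\{(m-1)(m-3)\}$. Also $\sum_{i\in J}1/\sigma_i\le4b^2\le m$. Minkowski's inequality gives $(\E s_2^2)^{1/2}\le\sqrt3\,m/(m-3)\le2$. Hence $\E s^2\le C$.
\end{proof}

\subsubsection{Local stability of the rounding}

Let a dot denote the derivative at $Y$ in a symmetric direction $H$, with $G$ fixed. Let $\Pi$ project onto the first $k$ coordinates, and put $\rho(G)=\|P-\Pi\|_\F$.

\begin{lem}\label{lem:derivative}
We have
\[
\E_D\|\dot P\|_\F^2\le C\|H\|_\F^2,\qquad\E_D\rho^2\le Ca^2,\qquad\E_D(\dot D/D)^2\le C\|H\|_\F^2 .
\]
If $a\ge9$, the first two bounds also hold with $\E$ in place of $\E_D$.
\end{lem}

\begin{proof}
The bounds on $\rho$ follow from $\rho^2=2\sum_{j>k}P_{jj}=2\sum_{j>k}y_j^2r_j$ and Lemmas~\ref{lem:weighted} and~\ref{lem:unweighted}.

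Since $M=(I-Y)^{-1}-I$, the derivative of $MG$ is $ZMG$, where
\[
Z=\dot MM^{-1}=(I-Y)^{-1}HY^{-1},\qquad Z_{ij}=\frac{H_{ij}}{(1-y_i)y_j}.
\]
Differentiating the projector gives $\dot P=(I-P)ZP+PZ'(I-P)$, so $\|\dot P\|_\F^2=2\|(I-P)ZP\|_\F^2$.

Both laws of $G$ are invariant under $G\mapsto\Theta G$ for a diagonal sign matrix $\Theta$, and this maps $P$ to $\Theta P\Theta$. We may therefore replace $Z$ by $\Theta Z\Theta$ and average over the signs. Doing so removes all cross terms between the diagonal part of $Z$ and the parts supported on the different pairs $\{(i,j),(j,i)\}$. Each pair contributes at most
\[
2Z_{ij}^2(1-P_{ii})P_{jj}+2Z_{ji}^2(1-P_{jj})P_{ii}=2H_{ij}^2(\ell_ir_j+\ell_jr_i)
\]
to $\|(I-P)ZP\|_\F^2$. The diagonal part is $Z_1+Z_2$, with $Z_1=\diag(H_{ii}/y_i)$ and $Z_2=\diag(H_{ii}/(1-y_i))$. It contributes at most $2\|Z_1P\|_\F^2+2\|(I-P)Z_2\|_\F^2$. Under either law, then,
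\[
\E\|\dot P\|_\F^2\le4\sum_iH_{ii}^2\,\E(r_i+\ell_i)+4\sum_{i\ne j}H_{ij}^2\,\E\ell_ir_j .
\]
Lemmas~\ref{lem:weighted} and~\ref{lem:unweighted} give the bounds on $\dot P$.

The derivative of $\log\det(G'M^2G)$ is $2\tr(ZP)$, and $\E D=1$ for every $Y$. Hence $\E_D(\dot D/D)^2=4\Var_D\tr(ZP)$. By the same sign symmetry,
\[
\Var_D\tr(ZP)=\Var_D\Big(\sum_iZ_{ii}P_{ii}\Big)+\sum_{i<j}(Z_{ij}+Z_{ji})^2\,\E_DP_{ij}^2 .
\]
By \eqref{eq:dpp} and Lemma~\ref{lem:weighted}, the last sum is at most $2\sum_{i\ne j}Z_{ij}^2\,\pi(i\notin S,j\in S)\le C\|H\|_\F^2$.

For the first term, let $1_i=1\{i\in S\}$. Since $P_{ii}=\E[1_i\mid G]$, this term is at most $\Var_\pi(\sum_iZ_{ii}1_i)$. Newton's inequality $e_{k-2}e_k\le e_{k-1}^2$, applied to $\sigma$ with entries $i$ and $j$ removed, shows that $c_{ij}=-\Cov_\pi(1_i,1_j)\ge0$. Since $\sum_i1_i=k$, we have $\sum_{j\ne i}c_{ij}=\Var_\pi1_i$. Therefore
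\[
\Var_\pi\Big(\sum_iZ_{ii}1_i\Big)=\sum_{i<j}c_{ij}(Z_{ii}-Z_{jj})^2
\le2\sum_iZ_{ii}^2\,\pi(i\in S)\,\pi(i\notin S)\le C\sum_iH_{ii}^2,
\]
where the last step uses Lemma~\ref{lem:weighted}.
\end{proof}

\begin{lem}\label{lem:local}
At every regular $Y$,
\[
\limsup_{H\to0}\frac{\E\|R(Y+H,\omega)-R(Y,\omega)\|_\F}{\|H\|_\F}\le C .
\]
\end{lem}

\begin{proof}
A tilde marks a quantity evaluated at $Y+H$. Let $G_*$ and $\wt G_*$ be the proposals accepted in the two runs. The distance between the outputs is at most
\[
\|\wt P(\wt G_*)-P(\wt G_*)\|_\F+1\{G_*\ne\wt G_*\}\,\{\rho(G_*)+\rho(\wt G_*)\}.
\]
All densities below are relative to the Gaussian law. By Lemma~\ref{lem:rounding}, $G_*$ and $\wt G_*$ have densities at most $2f$ and $2\wt f$.

Consider the first proposal that at least one run accepts. On the event that exactly one run accepts it, this proposal has subprobability density $|f-\wt f|/\E(f\vee\wt f)\le2|f-\wt f|$. The other run then makes an independent draw with density at most $2(f\vee\wt f)$. So the expected distance is at most
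\begin{equation}\label{eq:three}
2\,\E[\wt f\,\|\wt P-P\|_\F]+2\,\E[|f-\wt f|\,\rho]+4\,\E|f-\wt f|\ \E[(f\vee\wt f)\rho].
\end{equation}

Near $Y$, both $P$ and $D/\det(G'G)$ are smooth functions of the matrix argument and of $\col(G)$, and $\col(G)$ ranges over a compact manifold. Hence, uniformly in $G$,
\[
\wt P-P=\dot P+O(\|H\|_\F^2),\qquad\wt D-D=\dot D+O(\|H\|_\F^2)\det(G'G).
\]
The implied constants may depend on $Y$, which does not affect the limit. Also, $\rho$ and $\|\dot P\|_\F/\|H\|_\F$ are bounded, and $\wt f\to f$ in $L^1$.

We have $f\le1-w+wD$, and $w<1$ only if $a>9$. By Lemma~\ref{lem:derivative}, the first term of \eqref{eq:three} is therefore at most $(C+o(1))\|H\|_\F$, and $\E[(f\vee\wt f)\rho]\le Ca+o(1)$.

If $a>10$, then $\wt f=f=1$ for small $H$, and the other two terms vanish. Suppose that $a\le10$. Then
\[
|f-\wt f|\le|w-\wt w|(1+D)+|D-\wt D| .
\]
The Hoffman--Wielandt inequality gives $|w-\wt w|\le\|H\|_\F$. If $a<9$, then $\wt w=w$ for small $H$. If $9\le a\le10$, then $\E[(1+D)(1+\rho)]\le C$ by Lemma~\ref{lem:derivative}. In both cases the same lemma gives
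\[
\E[|\dot D|(1+\rho)]\le\{\E_D(\dot D/D)^2\}^{1/2}\{\E_D(1+\rho)^2\}^{1/2}\le C\|H\|_\F .
\]
Thus $\E[|f-\wt f|(1+\rho)]\le(C+o(1))\|H\|_\F$, which bounds the last two terms of \eqref{eq:three}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
For small $\eta>0$, put $\eta_1=\eta/\sqrt{p-k}$, $\eta_2=\eta/\sqrt k$, and $\theta=1-\eta_1-\eta_2$. Let $Y_\eta(A)=\theta Y(A)+\eta_1I$, so that $I-Y_\eta=\theta(I-Y)+\eta_2I$. For vectors $u$ and $v$ with nonnegative entries, $\|u+v\|_2$ lies between $(\|u\|_2+\|v\|_2)/\sqrt2$ and $\|u\|_2+\|v\|_2$. Hence
\[
\frac{a(Y_\eta)}{\theta a(Y)+\eta}\in\Big[\frac1{\sqrt2},1\Big],\qquad
\frac{b(Y_\eta)}{\theta b(Y)+\eta}\in\Big[\frac1{\sqrt2},1\Big].
\]
By Lemma~\ref{lem:fractional}, $a(Y_\eta)/b(Y_\eta)\in[1/\sqrt2,2\sqrt2]$. So $Y_\eta(A)$ is regular for every $A$, and $Y_\eta$ is $(13/\delta)$-Lipschitz.

Let $A_u=(1-u)A+uB$. By Lemma~\ref{lem:local}, the curve $u\mapsto R(Y_\eta(A_u),\cdot)$ in $L^1$ has pointwise Lipschitz constant at most $13C\|A-B\|_\F/\delta$ at every $u\in[0,1]$. Therefore
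\[
\E\|R(Y_\eta(A),\omega)-R(Y_\eta(B),\omega)\|_\F\le13C\|A-B\|_\F/\delta .
\]
Almost surely, $\xi_l\ne f(Y(A),G_l)$ for all $l$. By the continuity in Lemma~\ref{lem:rounding}, $R(Y_\eta(A),\omega)\to P_\delta(A,\omega)$ almost surely as $\eta\to0$, and likewise for $B$. Fatou's lemma gives the bound with denominator $\delta$. This proves \eqref{eq:main} when $\gamma=\gamma(A)<4\delta$.

Now let $\gamma\ge4\delta$, so that $P_\delta(A,\omega)=P_k(A)$. Write $\mu=\lambda(B)$. Suppose that $m_1$ indices $i\le k$ and $m_2$ indices $i>k$ satisfy $\mu_k-\delta<\mu_i<\mu_{k+1}+\delta$, and put $m=\min\{m_1,m_2\}$. Both $P_\delta(B,\omega)$ and $P_k(B)$ are $\delta$-principal for $B$. They differ only in the choice of an $m_1$-dimensional subspace of an $(m_1+m_2)$-dimensional space, so their squared distance is at most $2m$.

For $1\le i\le m$ we have $\mu_{k+1-i}-\mu_{k+i}<2\delta\le\gamma/2$, whereas $\lambda_{k+1-i}-\lambda_{k+i}\ge\gamma$. The Hoffman--Wielandt inequality gives $m\gamma^2/8\le\|A-B\|_\F^2$. Thus $\|P_\delta(B,\omega)-P_k(B)\|_\F\le4\|A-B\|_\F/\gamma$, and \eqref{eq:dk} completes the proof.
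\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Take rank-$k$ projectors $\Pi_1$ and $\Pi_2$ at distance $\sqrt{2\bar k}$, and use the inputs $\tau\Pi_1$ and $\tau\Pi_2$. For (ii), let $\tau=\delta$. The outputs must be $\Pi_1$ and $\Pi_2$, so $L\ge1/\delta$. For (i), let $\tau=16\Delta/\bar k$. Since $\loss(Q;\tau\Pi_i)=\tau\|Q-\Pi_i\|_\F^2/2$, each output is within expected distance $\sqrt{2\bar k}/4$ of its own $\Pi_i$. The triangle inequality gives $L\ge1/(2\tau)$.

For (iii), we use a discrete form of the fact that a planar vortex has infinite Dirichlet energy \citep{bbh}. For $x\in[-2\delta,2\delta]^2$, let
\[
T(x)=\begin{pmatrix}x_1&x_2\\x_2&-x_1\end{pmatrix},\qquad
A(x)=\diag(3\delta I_{k-1},\ T(x),\ -3\delta I_{p-k-1}).
\]
A $\delta$-principal projector for $A(x)$ has the form $\diag(I_{k-1},\{I_2+T(u)\}/2,0)$ for a unit vector $u=u(x)\in\Rb^2$. If $\|x\|_2\ge\delta/2$, then $u(x)=x/\|x\|_2$.

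Restrict $x$ to the square grid of spacing $h=\delta/m$, where $m$ is a large integer. Orient each edge $e$, and let $\phi_e\in[-\pi,\pi]$ be the angle through which $u$ turns along it. Put $\mathcal E=\sum_e\phi_e^2$. If the supremum in (iii) were $K<\infty$, then $\E\phi_e^2\le\pi^2Kh^2$. There are $O(m^2)$ edges, so $\E\mathcal E\le CK\delta^2$ for all $m$.

Now fix a seed for which all outputs on the grid are $\delta$-principal. The signed sum of $\phi_e$ around a cell $z$ is $2\pi n_z$ for an integer $n_z$, and the boundary values give $\sum_zn_z=1$. Call $z$ singular if $n_z\ne0$. A singular cell has an edge with $|\phi_e|\ge\pi/2$, so there are at most $8\mathcal E/\pi^2\le\mathcal E$ such cells. For large $m$, each has a corner in the disc of radius $\delta/2$.

Identify cells with their centers, and define
\[
\psi(z)=\max_{z_0\text{ singular}}\Big(1-\frac{\log(1+\|z-z_0\|_2/h)}{\log m}\Big)_+ .
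\]
Then $\psi=1$ on singular cells and $\psi=0$ on boundary cells. For each function in the maximum, the squared differences across adjacent cells sum to at most $C(\log m)^{-2}\sum_{l\le m}l^{-1}\le C/\log m$. For $\psi$ they therefore sum to at most $C\mathcal E/\log m$. Summation by parts and the Cauchy--Schwarz inequality give
\[
2\pi=\sum_z2\pi n_z\psi(z)\le\mathcal E^{1/2}(C\mathcal E/\log m)^{1/2}.
\]
Thus $\mathcal E\ge c\sqrt{\log m}$ almost surely. This contradicts $\E\mathcal E\le CK\delta^2$ as $m\to\infty$.
\end{proof}

\subsubsection{Proofs of Corollary~\ref{cor:contamination} and Theorem~\ref{thm:repro}}

\begin{proof}[Proof of Corollary~\ref{cor:contamination}]
If $\|x\|_2,\|z\|_2\le r$, then $\|xx'-zz'\|_\F\le\sqrt2\,r^2$. Hence $\|\wh\Sigma_r(X)-\wh\Sigma_r(\wt X)\|_\F\le\sqrt2\,r^2\epsilon$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repro}]
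Let $\wh\Sigma=X'X/n$, so that $\E\|\wh\Sigma-\Sigma\|_\F\le r^2/\sqrt n$. For $\wh P=P_\delta(\wh\Sigma,\omega)$ with $\delta=\Delta/(4k)$, Theorem~\ref{thm:accuracy} gives
\[
\E\loss(\wh P;\Sigma)\le\E\loss(\wh P;\wh\Sigma)+\sqrt{2k}\,\E\|\wh\Sigma-\Sigma\|_\F
\le\frac\Delta2+r^2\sqrt{\frac{2k}n}\le\Delta .
\]
Theorem~\ref{thm:main}, applied conditionally on the two samples, gives the upper bound.

For the lower bound, we move through a grid of biased coins, in the spirit of the coin argument of \citet{ilps}. Put $\tau=8\Delta/r^2\le1/2$ and $m=\lceil4\tau\sqrt{n/k}\rceil$. The assumption on $n$ gives $m+1\le5\tau\sqrt{n/k}$. Draw $\theta_1,\dots,\theta_k$ independently and uniformly from $m+1$ equally spaced points of $[-\tau,\tau]$, including the endpoints. Then $\E\theta_i=0$ and $\E|\theta_i|\ge\tau/2$.

Let $v_1,\dots,v_p$ be the standard basis. Given $\theta$, an observation equals $rv_{2i-1}$ with probability $(1+\theta_i)/(2k)$ and $rv_{2i}$ with probability $(1-\theta_i)/(2k)$. For any feasible estimator, put $F_i=\wh P_{2i-1,2i-1}-\wh P_{2i,2i}$. Then
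\[
\loss(\wh P;\Sigma)\ge\frac{r^2}{2k}\sum_i(|\theta_i|-\theta_iF_i),
\qquad\text{and hence}\qquad\frac1k\sum_i\E\theta_iF_i\ge\frac\tau4 .
\]

Let $\mu_i=\E[F_i\mid\theta,\omega]$ and $d_i=\E[\,|F_i-\mu_i|\mid\theta,\omega]$. Suppose that $\theta$ and $\bar\theta$ differ by one grid step $h=2\tau/m\le\frac12\sqrt{k/n}$ in coordinate $i$. The $\chi^2$ divergence between single observations is at most $4h^2/(3k)$. By Pinsker's inequality, the two sample laws are within total variation distance $1/2$. Integrating the triangle inequality against their common part gives
\[
|\mu_i(\theta)-\mu_i(\bar\theta)|\le2\{d_i(\theta)+d_i(\bar\theta)\}.
\]
So the oscillation of $\mu_i$ in $\theta_i$ is at most $4(m+1)$ times the average of $d_i$ over $\theta_i$. Since $\theta_i$ is centered, $\E\theta_iF_i\le4\tau(m+1)\E d_i$. It follows that $\sum_i\E d_i\ge k/\{16(m+1)\}$.

Let $\wt F_i$ be computed from the second sample. Jensen's inequality gives $\E d_i\le\E|F_i-\wt F_i|$. Also, $\sum_i|F_i-\wt F_i|\le\sqrt{2k}\,\|\wh P(X,\omega)-\wh P(\wt X,\omega)\|_\F$. Hence, for some $\theta$, the expected distance is at least
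\[
\frac{\sqrt k}{16\sqrt2\,(m+1)}\ge\frac{kr^2}{640\sqrt2\,\Delta\sqrt n}.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:operator}}

\begin{proof}
\emph{Accuracy in (i).} This is the usual analysis of subspace iteration \citep{hmt}. Work in an eigenbasis of $A$. Split the first $k$ columns of $G$ into a top $k\times k$ block $G_{(1)}$ and the remaining block $G_{(2)}$. The range of $Q_k$ is the graph of the matrix with entries
\[
F_{ji}=e^{-\beta(\lambda_i-\lambda_j)}\,T_{ji},\qquad T=G_{(2)}G_{(1)}^{-1},\qquad i\le k<j .
\]
The $i$th eigenvector is within distance $(\sum_jF_{ji}^2)^{1/2}$ of this graph. The $j$th is within distance $(\sum_iF_{ji}^2)^{1/2}$ of its orthogonal complement. If $i$ is counted in $\Pi_+$, or $j$ in $\Pi_-$, then $\lambda_i-\lambda_j\ge\delta$. Each $T_{ji}$ is standard Cauchy, so $\E\min\{1,x^2T_{ji}^2\}\le4x/\pi$ for $x>0$. Therefore
\[
\E\leak(Q_k;A)\le2\sum_{i\le k<j}\E\min\{1,e^{-2\beta\delta}T_{ji}^2\}\le p^2e^{-\beta\delta}=\kappa .
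\]

\emph{Coupling in (i).} We use the transport of Gaussian laws from Bures--Wasserstein geometry \citep{bjl}. Let $H=B-A$, $A_u=A+uH$, and $\Sigma_u=e^{2\beta A_u}$. Let $Z_u$ be the symmetric solution of $Z_u\Sigma_u+\Sigma_uZ_u=\dot\Sigma_u$. In an eigenbasis of $A_u$, with eigenvalues $\lambda_i$,
\[
(Z_u)_{ij}=H_{ij}\,\frac{\tanh\{\beta(\lambda_i-\lambda_j)\}}{\lambda_i-\lambda_j},
\]
where the ratio equals $\beta$ if $\lambda_i=\lambda_j$. The function $\tanh(x)/x$ is positive definite \citep[Chapter~5]{bhatia} and equals $1$ at $0$, so it is a characteristic function. Hence $Z_u/\beta$ is an average of the unitary conjugates $e^{\mathrm isA_u}He^{-\mathrm isA_u}$, and $\|Z_u\|_\circ\le\beta\|H\|_\circ$.

Solve $\dot X_u=Z_uX_u$ with $X_0=e^{\beta A}G$. The columns of $X_u$ are independent centered Gaussian vectors. Their covariance solves the same linear equation as $\Sigma_u$, with the same initial value. So $\wt G=e^{-\beta B}X_1$ is standard Gaussian.

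The projector $Q$ onto the first $k$ columns of $X_u$ satisfies
\[
\dot Q=(I-Q)Z_uQ+QZ_u(I-Q)=\tfrac12\{Z_u-(2Q-I)Z_u(2Q-I)\}.
\]
Since $2Q-I$ is orthogonal, $\|\dot Q\|_\circ\le\|Z_u\|_\circ$. Next, write $X_u=UV$ with $U$ orthogonal and $V$ upper triangular with positive diagonal. Then $U'Z_uU=U'\dot U+\dot VV^{-1}$. The skew-symmetric matrix $U'\dot U$ thus agrees below the diagonal with the symmetric matrix $U'Z_uU$, and $\|\dot U\|_\F\le\|Z_u\|_\F$. Integrating over $u\in[0,1]$ proves (i).

\emph{Proof of (ii).} Replacing $(A,Q,k)$ by $(-A,I-Q,p-k)$ if necessary, assume that $p-k\ge k$. Put $m=\lfloor\log_2(p-k+1)\rfloor$. Index a block of $2^m$ coordinates by $s\in\{\pm1\}^m$, and let $S_t=\diag(s_t)$ on this block. For $\varepsilon\in\{\pm1\}^m$, put
\[
\bar S_\varepsilon=\frac1m\sum_t\varepsilon_tS_t,\qquad
A_\varepsilon=\diag(3\delta I_{k-1},\ 2\delta\bar S_\varepsilon,\ -3\delta I).
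\]
Extend $S_t$ and $\bar S_\varepsilon$ by zero to the other coordinates. Here $\lambda_k=2\delta$, and the first $k-1$ coordinates are counted in $\Pi_+$. Every other coordinate is either counted in $\Pi_-$ or has an entry of $\bar S_\varepsilon$ above $1/2$. A rank-$k$ projector $Q$ has trace at least $1$ on these other coordinates. Hence
\[
\tr(\bar S_\varepsilon Q)\ge\tfrac12-\tfrac32\leak(Q;A_\varepsilon).
\]

The range of $Q$ contains a unit vector $v$ orthogonal to the first $k-1$ coordinates. The compression of $Q$ to the other coordinates is therefore $vv'+W$, with $W\succeq0$ and $\tr W\le\leak(Q;A_\varepsilon)$. For rank-one projectors, $\|vv'-\wt v\wt v'\|_*=2\|vv'-\wt v\wt v'\|$. So outputs $Q$ and $\wt Q$ on $A_\varepsilon$ and $A_{\wt\varepsilon}$ satisfy
\[
|\tr\{S_t(Q-\wt Q)\}|\le2\|Q-\wt Q\|+3\leak(Q;A_\varepsilon)+3\leak(\wt Q;A_{\wt\varepsilon}).
\]

Take $\varepsilon$ uniform, and pair it with the vector whose $t$th sign is reversed. The two inputs are at operator distance $4\delta/m$, so
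\[
\E\,\varepsilon_t\tr\{S_tQ(A_\varepsilon)\}\le\frac{4L\delta}m+\frac3{20}.
\]
Averaging over $t$ gives $\frac12-\frac3{40}\le4L\delta/m+\frac3{20}$, and hence $L\ge m/(16\delta)$.
\end{proof}

\end{document}
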